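# Minimax Regret of Reinforcement Learning with Binary Segment Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In reinforcement learning (RL) with binary segment feedback, an episode of length $H$ is cut into $m$ segments, and the agent receives one logistic bit per segment. Du et al. (2025) showed that the regret is exponential in $Hr_{\max}/m$, where $r_{\max}$ bounds the rewards, but left polynomial gaps in the other parameters. For $S$ states, $A$ actions and $K$ episodes, we identify the rate

$$\mathcal R^\star:=\exp\Big(\frac{Hr_{\max}}{2m}\Big)\sqrt{SA\,\min\{H,\,mSA\}\,K}.$$

With known transitions we achieve regret $\tilde O(\mathcal R^\star+Hr_{\max}SA)$ for every $K$. A lower bound matches it for large $K$ when $S\gtrsim\log^2A$. When $A$ is bounded, we determine the minimax regret up to logarithmic factors for all values of the other parameters. Unknown transitions add $\tilde O(Hr_{\max}(\sqrt{SAK}+S^2A))$, whose leading term is also optimal. For known transitions, a polynomial-time algorithm attains the leading term $\mathcal R^\star$.

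---

Human evaluators often rate a stretch of behavior with a single thumbs up or down. Du et al. (2025) model this by dividing each episode of a tabular Markov decision process (MDP) into $m$ segments. Each segment produces a bit whose log-odds equal the segment's total reward.

Write $B:=Hr_{\max}/m$. For known transitions, Du et al. prove an upper bound whose dependence they summarize as $e^{B/2}H^2(SA)^3\sqrt K$. Their lower bound is $\Omega(e^{(1/2-c_0)B}\sqrt{SAmK})$ for any $c_0\in(0,\frac12)$. These results locate the exponential factor and leave a natural question: *what is the minimax regret under binary segment feedback?*

There are three obstacles.

(i) A confidence ellipsoid in dimension $SA$ yields $e^{B/2}SA\sqrt{mK}$ at best, which is too large when $H/m\ll SA$.

(ii) The usual dimension-free analysis of the maximum likelihood estimator (MLE) needs about $e^B(SA)^2$ observations in the worst case, whereas learning can begin much earlier.

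(iii) The segments of an episode are dependent and arrive together. Because transitions are random, the agent cannot repeat a segment at will.

Our contributions are the following.

1. For known transitions, algorithm $\mathtt{SegCount}$ has regret $\tilde O(\mathcal R^\star+Hr_{\max}SA)$, with no exponential factor in the additive term. It replaces the MLE by a counting estimator, and the elliptical potential by an entropy potential.
2. We prove lower bounds that remove the loss $c_0$ and gain a factor of up to $\sqrt{\min\{H/m,SA\}}$. Corollary 3.3 lists the regimes in which the bounds match.
3. For unknown transitions, algorithm $\mathtt{SegCount\text{-}Tran}$ has regret $\tilde O(\mathcal R^\star+Hr_{\max}\sqrt{SAK}+Hr_{\max}S^2A)$. Both $\sqrt K$ terms are unavoidable.
4. These two algorithms are not computationally efficient. For known transitions we also give a polynomial-time algorithm, $\mathtt{SegFreezeTS}$, with leading term $\tilde O(\mathcal R^\star)$.

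## 1 Related Work

The closest work is Du et al. (2025), whose model we use. Liu et al. (2026) extend it to $d$-dimensional linear MDPs. Their upper bound for binary feedback has the same form as that of Du et al., and their lower bound is $\Omega(e^{B/2}d\sqrt{mK})$. Theorem 3.1 shows that tabular MDPs, where $d=SA$, are strictly easier than this when $H/m\ll SA$.

Efroni et al. (2021), Lancewicki and Mansour (2025) and Zhang et al. (2025) study real-valued trajectory feedback. The idea of taking a union bound over trajectories, in place of a confidence ellipsoid, comes from Zhang et al. Chatterji et al. (2021) study binary trajectory feedback with a different objective, the probability of a positive label.

In logistic bandits, Faury et al. (2020) give curvature-aware confidence sets. Jun et al. (2021) and Bae and Lee (2026) give dimension-free intervals, at the price of warm-up terms at least quadratic in the dimension. Choosing the data independently of the labels goes back to Auer (2002). Our induction over phases follows the pattern of Agarwal et al. (2014).

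Our estimator adapts the ratio formula of Robbins (1956). Our potential uses the entropy inequality of Kaimanovich and Vershik (1983). The polynomial-time algorithm is related to the Gaussian-width designs of Wagenmaker et al. (2021), and to arXiv:2612.40460, which obtains minimax regret in linear bandits by efficient posterior sampling.

## 2 Formulation

The MDP has $S$ states, $A$ actions, horizon $H$, a known initial distribution, and a time-homogeneous transition kernel $p$. The unknown reward vector is $\theta^*\in[-r_{\max},r_{\max}]^{SA}$. A policy maps a step and a state to an action. Throughout, $m$ divides $H$, and

$$d:=SA,\qquad L:=\frac Hm,\qquad \ell:=\min\{L,d\},\qquad B:=Lr_{\max},\qquad M:=2Hr_{\max}.$$

Thus $\mathcal R^\star=\sqrt{e^Bd\ell mK}$.

Before episode $k$, the agent chooses a policy $\pi^k$. It then observes the trajectory $\tau^k$, which consists of segments $\tau^k_1,\dots,\tau^k_m$ of length $L$. Let $\phi^\tau\in\mathbb Z^d$ count the visits of $\tau$ to each state-action pair. For each segment the agent observes a conditionally independent label

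$$y^k_i\sim\mathrm{Bernoulli}\big(\mu((\phi^{\tau^k_i})^\top\theta^*)\big),\qquad \mu(u):=\frac1{1+e^{-u}}.$$

Let $\phi^\pi:=\mathbb E_\pi[\phi^\tau]$ and $V(\pi):=(\phi^\pi)^\top\theta^*$. With $\pi^*$ an optimal policy, put $g(\pi):=V(\pi^*)-V(\pi)\in[0,M]$. The regret is $\mathcal R(K):=\sum_{k=1}^Kg(\pi^k)$.

The algorithms take $K$ and $\delta\in(0,1)$ as inputs, and $\iota:=\log(8dHK/\delta)$. The letters $C,c$ denote positive universal constants that may change between occurrences. The notation $\tilde O$ hides only such constants and fixed powers of $\iota$, so it hides no dependence on $r_{\max}$.

Segment features lie in $\mathcal X:=\{x\in\mathbb Z_{\ge0}^d:\|x\|_1=L\}$, and

$$|\mathcal X|\le\min\{d^L,(L+1)^d\}\le e^{\ell\iota}.\tag{1}$$

## 3 Optimal Regret under Binary Segment Feedback

### 3.1 Algorithm $\mathtt{SegCount}$ for Known Transition

For discrete laws let $\mathsf h^2(P,Q):=\sum_t(\sqrt{P(t)}-\sqrt{Q(t)})^2$. For a law $P$ on $\mathbb Z^d$, the quantity $\psi(P,z):=\mathsf h^2(P,P(\cdot-z))$ measures how much $P$ changes under a shift by $z$.

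A *design* is a list $\mathcal D=(x_1,\dots,x_n)$ of elements of $\mathcal X$. For $I\subseteq[n]$, let $P_I$ be the law of $\sum_{t\in I}\xi_tx_t$, where the $\xi_t$ are independent fair bits. Up to normalization, $P_I(v)$ counts the subsets of $I$ whose features sum to $v$.

Let $J$ be the smallest odd integer with $J\ge2\ell\iota$, and let $\gamma:=e^{-B}/J$. Let $I$ contain each index independently with probability $\gamma$, and define

$$\psi_{\mathcal D}(z):=\mathbb E_I\,\psi(P_I,z),\qquad N_{\mathcal D}(x):=\max\{N\in\mathbb Z_{\ge0}:\psi_{\mathcal D}(Nx)\le2^{-7}\},$$

$$w_{\mathcal D}(x):=\min\{2B,\ 2/N_{\mathcal D}(x)\}.$$

Here $2/0=\infty$. The maximum exists because $\psi_{\mathcal D}(0)=0$ and $\psi_{\mathcal D}(Nx)=2$ for $N>n$. The width $w_{\mathcal D}$ does not depend on the labels.

Given labels $y_1,\dots,y_n$, assign each index independently and uniformly to one of $J$ groups $G_1,\dots,G_J$. Put $T_j:=\sum_{t\in G_j}y_tx_t$. With $N=N_{\mathcal D}(x)$, the *counting estimator* of $x^\top\theta^*$ is

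$$\hat f(x):=\operatorname{clip}_{[-B,B]}\ \operatorname*{median}_{j\in[J]}\ \frac1N\log\frac{P_{G_j}(T_j-Nx)}{P_{G_j}(T_j)}.\tag{2}$$

We use $\log0=-\infty$, and set $\hat f(x):=0$ if $N=0$.

> **Algorithm 1: $\mathtt{SegCount}$**
>
> Set $\hat V_0\equiv0$. For phases $j=1,2,\dots$, until $K$ episodes have been played:
>
> 1. In each of the next $2^j$ episodes $k$:
>    - Let $\mathcal D_k$ list the segment features seen so far in this phase.
>    - Put $b_k(\tau):=\sum_{i=1}^mw_{\mathcal D_k}(\phi^{\tau_i})$ and $\hat u_k(\pi):=\mathbb E_\pi[b_k]$.
>    - Play $\pi^k\in\arg\max_\pi\{\hat V_{j-1}(\pi)+10\hat u_k(\pi)\}$.
> 2. Compute $\hat f$ from this phase's data by (2). Set $\hat V_j(\pi):=\mathbb E_\pi\sum_{i=1}^m\hat f(\phi^{\tau_i})$.

The labels of a phase are read only when the phase ends. Given the earlier phases and all trajectories of the current phase, they are therefore independent.

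**Theorem 3.1.** For every $K$, with probability at least $1-\delta$, $\mathtt{SegCount}$ satisfies

$$\mathcal R(K)=\tilde O\Big(\exp\Big(\frac{Hr_{\max}}{2m}\Big)\sqrt{SA\min\{H,mSA\}K}+Hr_{\max}SA\Big).$$

Two facts drive the proof. First, the error of each group estimate is exactly $1/N$ times a log-likelihood ratio between the law of $T_j$ and its shift. No Taylor remainder arises, so the width is valid for every design (Lemma A.1). Second, an episode whose features have large widths must raise the entropy of $P_I$, and that entropy never exceeds $d\iota$ (Lemma A.2).

### 3.2 Regret Lower Bound for Known Transition

Let $K_0:=e^BSAH^8/\min\{1,B\}^2$.

**Theorem 3.2.** Let $S\ge3$ and $A\ge2$. For every algorithm and each item below, some instance with known transition has the stated expected regret.

(a) For every $K$,
$$\mathbb E\mathcal R(K)\ge c\,mK\min\Big\{B,\ \log\Big(1+\sqrt{\frac{e^BSA\min\{L,S\}}{mK}}\Big)\Big\}.$$

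(b) If $S\ge C\log^2A$ and $K\ge K_0$, then $\mathbb E\mathcal R(K)\ge c\,\mathcal R^\star$.

(c) For every $K$, $\mathbb E\mathcal R(K)\ge c\,(H-1)r_{\max}\min\{K,S\}$.

*Proof sketch.* In (a), states are drawn uniformly and all rewards lie near $r_{\max}$. One bit then mixes about $\min\{L,S\}$ separate decisions. For (b), we add short cycles of coprime lengths. They make different blocks of actions attractive at different steps, which raises the number of decisions to about $\min\{L,SA\}$. In (c), the first action commits the agent for the whole episode. Appendix A.2 has the full proof.

**Corollary 3.3.** Let $S\ge3$ and $A\ge2$. Up to powers of $\log(SAHK)$, the minimax expected regret with known transition is:

1. $\min\{Hr_{\max}K,\ e^{B/2}\sqrt{SAHK}\}$ for every $K$, if $L\le S$ and $e^B\ge Hr_{\max}^2$;
2. $\min\{Hr_{\max}K,\ \mathcal R^\star+Hr_{\max}S\}$ for all $S,H,m,r_{\max},K$, if $A=O(1)$;
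3. $\mathcal R^\star$, if $S\ge C\log^2A$ and $K\ge K_0$.

The condition $e^B\ge Hr_{\max}^2$ always holds when $m=1$.

### 3.3 Algorithm $\mathtt{SegCount\text{-}Tran}$ for Unknown Transition

Let $c_k(s,a)$ count the transitions from $(s,a)$ observed at steps $h<H$ before episode $k$, and let $n_k:=\max\{1,c_k\}$. Let $\hat p_k$ be the empirical kernel, taken to be uniform where $c_k=0$. Write $\hat{\mathbb E}_{k,\pi}$ for expectation under $\hat p_k$ and $\pi$, and define

$$z_k(\tau):=\min\Big\{1,\ \sum_{h<H}\frac{S\iota}{n_k(s_h,a_h)}\Big\}.$$

$\mathtt{SegCount\text{-}Tran}$ makes two changes to Algorithm 1. It computes $\hat V_j$ under the empirical kernel at the end of phase $j$. It also uses the bonus

$$\hat u_k(\pi):=C_1\Big(\hat{\mathbb E}_{k,\pi}[b_k]+M\sqrt{\hat{\mathbb E}_{k,\pi}[z_k]/S}+M\,\hat{\mathbb E}_{k,\pi}[z_k]\Big),\tag{3}$$

where $C_1$ is a sufficiently large universal constant.

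**Theorem 3.4.** For every $K$, with probability at least $1-\delta$, $\mathtt{SegCount\text{-}Tran}$ satisfies

$$\mathcal R(K)=\tilde O\big(\mathcal R^\star+Hr_{\max}\sqrt{SAK}+Hr_{\max}S^2A\big).$$

Du et al. (2025, Appendix D.5) prove a lower bound $\Omega(Hr_{\max}\sqrt{SAK})$ for $S\ge3$, $A,H\ge2$ and $K\ge SA$. All their instances share one reward function. The agent can therefore simulate the labels, and the bound applies here too. In case 3 of Corollary 3.3, with $K\ge S^3A$, the minimax regret under unknown transition is thus $\tilde\Theta(\mathcal R^\star+Hr_{\max}\sqrt{SAK})$.

This determines how many segments are useful. The ratio of the two terms is at most $\sqrt{e^B/(Hr_{\max}^2)}$, with equality when $L\le SA$. For $Hr_{\max}^2>1$, about $Hr_{\max}/\log(Hr_{\max}^2)$ bits per episode already give the same rate as knowing the reward function.

## 4 A Polynomial-Time Algorithm for Known Transition

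Set $\alpha:=4e^B$, $\lambda:=1/(dr_{\max}^2)$, $\kappa:=c_2/(\sqrt d\,\iota^{3/2})$ and $\beta:=C_2\sqrt\iota$. Here $c_2$ is a small universal constant and $C_2$ is a large one. For a design $\mathcal C$, let

$$\Sigma(\mathcal C):=\lambda I+\alpha^{-1}\sum_{x\in\mathcal C}xx^\top.$$

Call $\mathcal C$ *flat* if $\|x\|_{\Sigma(\mathcal C)^{-1}}\le\kappa$ for all $x\in\mathcal C$. A union of flat sublists is flat. Hence every design has a largest flat sublist, its *core*, which grows with the design. Repeatedly deleting an element that violates the inequality computes the core.

> **Algorithm 2: $\mathtt{SegFreezeTS}$**
>
> Set $\hat\theta_0:=0$. For phases $j=1,2,\dots$, until $K$ episodes have been played:
>
> 1. In each of the next $2^j$ episodes $k$:
>    - Put $\Sigma_k:=\Sigma(\operatorname{core}(\mathcal D_k))$, with $\mathcal D_k$ as in Algorithm 1.
>    - Draw $\xi_k\sim\mathcal N(0,\beta^2\Sigma_k^{-1})$.
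>    - Play $\pi^k\in\arg\max_\pi(\phi^\pi)^\top(\hat\theta_{j-1}+\xi_k)$.
> 2. Let $\hat\theta_j$ minimize $\frac\lambda2\|\theta\|_2^2$ plus the negative log-likelihood of the core of this phase's data.

Like $\mathtt{SegBiTS}$ of Du et al., this algorithm needs only linear algebra, convex minimization and one value iteration per episode. Freezing the mean during a phase lets the noise multiplier $\beta$ be logarithmic.

**Theorem 4.1.** For every $K$, with probability at least $1-\delta$, $\mathtt{SegFreezeTS}$ satisfies

$$\mathcal R(K)=\tilde O\big(\mathcal R^\star+Be^B(SA)^{5/2}+Hr_{\max}(SA)^{3/2}\big).$$

On the same event, $\mathcal R(K)=\tilde O\big(e^{B/2}(SA)^{5/4}\sqrt{mK}+Hr_{\max}(SA)^{3/2}\big)$.

## 5 Conclusion

In the regimes of Corollary 3.3, we have determined the minimax regret under binary segment feedback up to logarithmic factors. For large $K$, unknown transitions add only the cost they have in ordinary RL.

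Some questions remain open. Outside those regimes our bounds can differ by powers of $A$. For instance, the additive term lies between $Hr_{\max}S$ and $Hr_{\max}SA$. For unknown transitions, we have neither removed the term $Hr_{\max}S^2A$ nor attained the optimal rate in polynomial time.

## References

- Agarwal, Hsu, Kale, Langford, Li, Schapire. Taming the monster: a fast and simple algorithm for contextual bandits. ICML, 2014.
- Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.
- Auer, Cesa-Bianchi, Freund, Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- Azar, Osband, Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.
- Bae, Lee. Logistic bandits with $\tilde O(\sqrt{dT})$ regret without context diversity assumptions. arXiv:2604.22161, 2026.
- Chatterji, Pacchiano, Bartlett, Jordan. On the theory of reinforcement learning with once-per-episode feedback. NeurIPS, 2021.
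- Du, Winnicki, Dalal, Mannor, Srikant. Reinforcement learning with segment feedback. ICML, 2025.
- *Efficient randomized sampling for linear bandits with optimal minimax regret.* arXiv:2612.40460.
- Efroni, Merlis, Mannor. Reinforcement learning with trajectory feedback. AAAI, 2021.
- Faury, Abeille, Calauzènes, Fercoq. Improved optimistic algorithms for logistic bandits. ICML, 2020.
- Jayram. Hellinger strikes back. APPROX-RANDOM, 2009.
- Joag-Dev, Proschan. Negative association of random variables with applications. Ann. Statist., 1983.
- Jun, Jain, Mason, Nassif. Improved confidence bounds for the linear logistic model and applications to bandits. ICML, 2021.
- Kaimanovich, Vershik. Random walks on discrete groups: boundary and entropy. Ann. Probab., 1983.
- Lancewicki, Mansour. Near-optimal regret using policy optimization in online MDPs with aggregate bandit feedback. ICML, 2025.
- Liu, Wang, Dalal, Mannor, Du. Reinforcement learning with segment reward feedback under linear function approximation. arXiv:2610.08271, 2026.
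- Massart. About the constants in Talagrand's concentration inequalities for empirical processes. Ann. Probab., 2000.
- Ng, Harada, Russell. Policy invariance under reward transformations. ICML, 1999.
- Robbins. An empirical Bayes approach to statistics. Third Berkeley Symposium, 1956.
- Wagenmaker, Katz-Samuels, Jamieson. Experimental design for regret minimization in linear bandits. AISTATS, 2021.
- Zhang, Chen, Lee, Du, Wang. Minimax optimal regret bound for reinforcement learning with trajectory feedback. ICML, 2025.
- Zhang, Ji, Du. Is reinforcement learning more difficult than bandits? COLT, 2021.

# Appendix

The subscript "end" denotes a quantity computed after the last episode of the current phase. There are at most $\min\{K,2\iota\}$ phases. Events that fail with probability $e^{-\iota}$ in each phase therefore fail with total probability at most $\delta/8$.

## A Proofs for Section 3

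### A.1 Proof for the Regret Upper Bound with Known Transition

The map $P\mapsto\psi(P,z)$ is convex and translation invariant, so $\psi(P*Q,z)\le\psi(P,z)$. Hence $\psi(P_I,z)$ is nonincreasing in $I$, and $w_{\mathcal D}(x)$ is nonincreasing as $\mathcal D$ grows.

**Lemma A.1 (Concentration of the counting estimator).** For any fixed design with independent labels, with probability at least $1-e^{-\iota}$,
$$|\hat f(x)-x^\top\theta^*|\le w_{\mathcal D}(x)\quad\text{for all }x\in\mathcal X.$$

*Proof.* Fix $x$ with $N=N_{\mathcal D}(x)\ge1$, since the case $N=0$ is trivial. Put $z=Nx$ and condition on the groups.

Under the logistic model, the law $Q_j$ of $T_j$ satisfies $Q_j(v)\propto P_{G_j}(v)e^{v^\top\theta^*}$. Let $\hat f_j$ be the $j$-th entry of the median in (2). Then
$$N(\hat f_j-x^\top\theta^*)=\log\frac{Q_j(T_j-z)}{Q_j(T_j)}.$$

Say that group $j$ fails if this quantity exceeds $2$ in absolute value. In that case $(\sqrt{Q_j(T_j-z)/Q_j(T_j)}-1)^2\ge1/4$. This square has expectation at most $\psi(Q_j,z)$. So group $j$ fails with probability at most $4\psi(Q_j,z)$.

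Each label takes each value with probability at least $e^{-B}/2$. It can thus be generated as a fair bit with probability $e^{-B}$, and as another Bernoulli variable otherwise. Let $I\subseteq G_j$ be the set of indices generated as fair bits. Given $I$ and the other labels, the law of $T_j$ is a translate of $P_I$. By convexity,
$$\psi(Q_j,z)\le F(G_j):=\mathbb E[\psi(P_I,z)\mid G_j].$$

The function $F$ is nonnegative and nonincreasing. Averaging over the groups, each index lies in $I$ independently with probability $\gamma$. Hence $\mathbb EF(G_j)=\psi_{\mathcal D}(z)\le2^{-7}$.

Failures are independent given the groups. By Lemma C.1, all groups in a fixed set $\mathcal J$ fail with probability at most $32^{-|\mathcal J|}$. The median errs by more than $2/N$ only if more than half of the groups fail. This has probability at most $2^J32^{-J/2}\le e^{-J}$.

Clipping cannot increase the error, and it caps the error at $2B$. A union bound using (1) finishes the proof. ∎

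Let $\operatorname{Ent}$ denote Shannon entropy. Define $\Phi(\mathcal D):=\mathbb E_I\operatorname{Ent}(P_I)$, with $I$ sampled at rate $\gamma$. If $|\mathcal D|\le mK$, then $P_I$ is supported on $\{0,\dots,HK\}^d$, so $0\le\Phi(\mathcal D)\le d\iota$.

**Lemma A.2 (Entropy potential).** Let $\Delta$ be the increase of $\Phi$ when arbitrary $x_1,\dots,x_m\in\mathcal X$ are appended to $\mathcal D$. Then $\Delta>0$, and
$$\sum_{i=1}^mw_{\mathcal D}(x_i)\le C\Big(\sqrt{m\Delta/\gamma}+B(m+1/\gamma)\Delta\Big).$$

*Proof.* Let $T\sim P_I$. Let $W_1,W_2,\dots$ be independent copies of $\sum_i\eta_i\xi_ix_i$, with independent selectors $\eta_i\sim\mathrm{Bernoulli}(\gamma)$ and fair bits $\xi_i$. All entropies below are conditional on $I$ and the selectors.

We have $\Delta=\operatorname{Ent}(T+W_1)-\operatorname{Ent}(T)$, which is the mutual information between $W_1$ and $T+W_1$. It is positive because distinct translates of $P_I$ differ.

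If $\Delta>2^{-11}$, the claim follows from $w_{\mathcal D}\le2B$. Otherwise put $U:=\lfloor2^{-11}/\Delta\rfloor\ge2^{-12}/\Delta$ and $W:=W_1+\dots+W_U$.

*Step 1: a random shift barely changes $P_I$.* For independent $X,Y,Z$, data processing gives
$$\operatorname{Ent}(X+Y+Z)-\operatorname{Ent}(X+Y)\le\operatorname{Ent}(X+Z)-\operatorname{Ent}(X).$$
Let $\bar P$ be the law of $T+W$ given $I$ and the selectors. Iterating this inequality gives
$$\mathbb E\,\mathrm{KL}\big(P_I(\cdot-W)\,\|\,\bar P\big)=\operatorname{Ent}(T+W)-\operatorname{Ent}(T)\le U\Delta.$$

Let $W'$ use the same selectors as $W$ and fresh fair bits. For i.i.d. Hilbert-space vectors $Y,Y'$ and any fixed $v$, we have $\mathbb E\|Y-Y'\|^2\le2\mathbb E\|Y-v\|^2$. Apply this conditionally, with $Y=\sqrt{P_I(\cdot-W)}$ and $v=\sqrt{\bar P}$. Since $\mathsf h^2\le\mathrm{KL}$,
$$\mathbb E\,\psi_{\mathcal D}(W-W')\le2U\Delta.\tag{4}$$

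*Step 2: separating the segments.* By Parseval's identity,
$$\nu(\mathrm d\omega):=(2\pi)^{-d}\,\mathbb E_I\Big|\sum_v\sqrt{P_I(v)}\,e^{\mathrm iv^\top\omega}\Big|^2\mathrm d\omega$$
is a probability measure on $[-\pi,\pi]^d$, and
$$\psi_{\mathcal D}(z)=\int2(1-\cos z^\top\omega)\,\mathrm d\nu=\int4\sin^2(z^\top\omega/2)\,\mathrm d\nu.$$

Put $\sigma_i(\omega):=\sin^2(x_i^\top\omega/2)$. By independence,
$$\mathbb E\cos\big((W-W')^\top\omega\big)=\prod_i(1-\gamma\sigma_i)^U\le e^{-U\gamma\sum_i\sigma_i}.$$
So (4) gives $\int(1-e^{-U\gamma\sum_i\sigma_i})\,\mathrm d\nu\le U\Delta$.

Let $\Omega:=\{\omega:U\gamma\sum_i\sigma_i\le1\}$ and $s_i^2:=\int_\Omega\sigma_i\,\mathrm d\nu$. Then
$$\nu(\Omega^c)\le2U\Delta\le2^{-10},\qquad\sum_is_i^2\le\frac1{U\gamma}\le\frac{2^{12}\Delta}\gamma.$$

*Step 3: bounding the widths.* Since $|\sin Na|\le N|\sin a|$,
$$\psi_{\mathcal D}(Nx_i)\le4N^2s_i^2+2^{-8}.$$
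This is at most $2^{-7}$ whenever $Ns_i\le1/32$.

If $s_i\le1/32$, it follows that $w_{\mathcal D}(x_i)\le128s_i$. Otherwise $w_{\mathcal D}(x_i)\le2B\le2^{11}Bs_i^2$. Sum over $i$ and apply Cauchy–Schwarz. ∎

Within a phase the increments $\Delta$ sum to at most $d\iota$. Also $1/\gamma\le3e^B\ell\iota$ and $0\le b_k\le M$. Lemma A.2, Cauchy–Schwarz and Lemma C.2 give, with probability at least $1-e^{-\iota}$,

$$\sum_{k\in\text{phase}}\mathbb E_{\pi^k}[b_k]\le C\big(\iota\mathcal R^\star+\iota^2Be^Bd\ell+\iota Md\big).\tag{5}$$

**Lemma A.3 (Regret of a phase).** Let $\hat V_0\equiv0$ and $\Gamma\ge M$. In phase $j$, let $\pi^k$ maximize $\hat V_{j-1}+10\hat u_k$. Suppose that each phase has a function $u_{\rm end}\ge0$ on policies such that:

1. $\hat u_k\ge u_{\rm end}$ for all episodes $k$ of the phase;
2. $\sum_k\hat u_k(\pi^k)\le\Gamma$;
3. $|\hat V_j-V|\le g/8+u_{\rm end}$, if the phase is complete.

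Then each phase has regret at most $24\Gamma$.

*Proof.* We show by induction that $|\hat V_j-V|\le g/4+E_j$, where $E_j:=2\Gamma/2^j$. This holds for $j=0$. If it holds for $j-1$, the choice of $\pi^k$ gives, for every $\pi$,
$$\tfrac34g(\pi^k)+10u_{\rm end}(\pi)\le\tfrac54g(\pi)+2E_{j-1}+10\hat u_k(\pi^k).$$

Taking $\pi=\pi^*$ and summing over the phase gives $\frac34\sum_kg(\pi^k)\le18\Gamma$.

Averaging over a complete phase gives $u_{\rm end}\le g/8+E_{j-1}/5+\Gamma/2^j\le g/8+E_j$. Condition 3 closes the induction. ∎

*Proof of Theorem 3.1.* With probability at least $1-\delta$, Lemma A.1 and (5) hold in all phases. Apply Lemma A.3 with $u_{\rm end}(\pi)=\mathbb E_\pi[b_{\rm end}]$ and with $\Gamma$ equal to the right side of (5). Its three conditions follow from the monotonicity of the widths, (5) and Lemma A.1, respectively. Thus $\mathcal R(K)\le48\iota\Gamma$.

We also have $\mathcal R(K)\le2BmK$. The term $Be^Bd\ell$ may therefore be replaced by $B\min\{mK,e^Bd\ell\}$. By Lemma C.4 this is at most $2\iota\mathcal R^\star$. ∎

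### A.2 Proof for the Regret Lower Bound with Known Transition

Parts (a) and (b) share the following structure.

- There are $S_0$ *main* states, and the initial state is uniform on them.
- From a main state, the process leaves the main states forever with a fixed probability of at most $1/(4H)$. Otherwise it moves to a uniform main state.
- The actions are split into blocks of size at least two. One block is *scheduled* at each step.
- A *cell* is a pair consisting of a main state and a block.

A *full instance* raises the reward of one *good* action in each cell by $\varepsilon$. A *null instance* for a cell is the same, except that this cell has no good action. Let $n_{k,i}$ be the number of plays in the cell under consideration during segment $i$ of episode $k$. The next lemma is the averaging argument of Auer et al. (2002).

**Lemma A.4.** Suppose that all segment rewards are at least $u_0$. Suppose that in a full instance, each step at a main state costs regret at least $\varepsilon$ unless it uses the good action of the scheduled block. Suppose finally that for every cell $(s,\mathcal B)$ and every null instance for it,
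$$\frac{\varepsilon^2e^{-u_0}}{2|\mathcal B|}\,\mathbb E_0\sum_{k,i}n_{k,i}^2\le\frac1{32}.\tag{6}$$
Then some full instance has expected regret at least $\varepsilon HK/8$.

*Proof.* Fix a cell and a null instance, and let $\mathbb P_0$ be the law of the history. Let $\mathbb P_a$ be the law when $a\in\mathcal B$ is made good.

The KL divergence between labels with log-odds $u$ and $u+v$ is a Bregman divergence of $\log(1+e^u)$. Since $\mu'(u)\le e^{-u}$, it is at most $e^{-u_0}v^2/2$. The chain rule and (6) then show that $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)$ averages to at most $1/32$ over $a\in\mathcal B$.

Fix a step $(k,h)$ at which $\mathcal B$ is scheduled. Let $Y_a$ be $S_0$ times the conditional probability that $(s^k_h,a^k_h)=(s,a)$, given the history before $s^k_h$ is drawn. This is the same function of the history in all instances, and $\sum_aY_a\le1$. Pinsker's and Jensen's inequalities give
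$$\frac1{|\mathcal B|}\sum_{a\in\mathcal B}\mathbb E_aY_a\le\frac12+\frac18.$$

On the other hand, $\Pr(s^k_h=s)\ge3/(4S_0)$. With uniformly random good actions, the agent is therefore at $s$ and misses the scheduled good action with probability at least $1/(8S_0)$. Sum over $s$, $k$ and $h$. ∎

*Proof of Theorem 3.2(a).* Let all states be main, with no exit and a single block. Good actions have reward $r_{\max}$, and the others have reward $r_{\max}-\varepsilon$. Put
$$y:=\sqrt{\frac{e^Bd\min\{L,S\}}{mK}},\qquad t:=\min\{B,\log(1+y/6)\},\qquad\varepsilon:=\frac tL.$$

We may take $u_0=B-t$. Since $n_{k,i}\sim\mathrm{Binomial}(L,1/S)$, we have $\mathbb En_{k,i}^2\le2L^2/(S\min\{L,S\})$. The left side of (6) is thus at most
$$t^2e^t/y^2\le(e^t-1)^2/y^2\le1/36.$$
Lemma A.4 gives regret at least $tmK/8$. Finally, $\log(1+y/6)\ge\frac16\log(1+y)$. ∎

*Proof of Theorem 3.2(b).* If $L\le2S$ or $A<4$, then $\min\{L,S\}\ge\ell/3$. Since $K\ge K_0$ gives $y\le\min\{1,B\}$, part (a) suffices in this case. Otherwise put $Q:=\min\{A/2,L/S\}\ge2$.

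*The cycles.* Take the longest product $3\cdot5\cdot7\cdots$ of initial odd primes that is at most $Q$, possibly empty. Multiply it by the largest power of two that keeps it at most $Q$. The result is $q=q_1\cdots q_R\in(Q/2,Q]$, with pairwise coprime factors $q_u\ge2$.

By Chebyshev's estimate and Bertrand's postulate, the primes used and the next odd prime are $O(\log Q)$. The power of two is smaller than that next prime. So $\sum_uq_u=O(\log^2A)$, and this is at most $S/2$ by assumption.

Create states $(u,v)$ for $u\in[R]$ and $v\in\mathbb Z_{q_u}$. Every action moves $(u,v)$ to $(u,v+1)$. The remaining $S_0\ge S/2$ states are main.

Split the actions into blocks $b\in\mathbb Z_q$, each of size at least $\max\{2,A/(2q)\}$. From a main state, an action in block $b$ exits with probability $1/(4H)$. It exits to $(u,b\bmod q_u)$, with $u$ uniform.

*The rewards.* Put
$$\eta:=\frac{\min\{1,B\}}{4L},\qquad\zeta:=\frac\eta{4HR},\qquad\varepsilon:=\frac{\mathcal R^\star}{128HK}.$$
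The condition $K\ge K_0$ gives $\mathcal R^\star/(mK)\le\min\{1,B\}H^{-7/2}$. Since $R^2\le2q\le2L$, it follows that $\varepsilon\le\zeta/L^2\le\zeta/2$.

Let $\Psi=\eta$ on the states $(u,0)$, and $\Psi=0$ elsewhere. Using potential-based shaping (Ng et al., 1999), set
$$\theta^*(s,a):=r_{\max}-2\eta+\varepsilon\mathbf 1\{a\text{ is good at }s\}+\sum_{s'}p(s'|s,a)\Psi(s')-\Psi(s).$$
All rewards lie in $[r_{\max}-3\eta,r_{\max}]$, so we may take $u_0=B-1$.

In expectation, the shaping terms telescope to $\Psi(s_{H+1})$. An exit at step $h$ from block $b$ ends at $(u,b+H-h)$. So, up to a policy-independent constant, the value is the expected sum over steps at main states of
$$\varepsilon\mathbf 1\{a_h\text{ is good at }s_h\}+\zeta\cdot\#\{u:\ b(a_h)\equiv h-H\pmod{q_u}\}.$$
The law of the sequence of main states does not depend on the policy.

Schedule block $h-H\bmod q$ at step $h$. Every other block loses at least $\zeta$ in the second term. This verifies the cost assumption of Lemma A.4. It also shows that an unscheduled play costs at least $\zeta-\varepsilon\ge\zeta/2$ in a null instance.

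*The information bound.* If some null instance has expected regret at least $\varepsilon HK/8$, we are done. Otherwise, in every null instance, the expected number of unscheduled plays is at most $\varepsilon HK/(4\zeta)\le mK/(4L)$.

Split $n_{k,i}=n^{\rm on}+n^{\rm off}$ into scheduled and unscheduled plays. The count $n^{\rm on}$ is stochastically dominated by $\mathrm{Binomial}(\lceil L/q\rceil,1/S_0)$. Since $L/(qS)\ge1$, its second moment is at most $20(L/(qS))^2$. Also $(n^{\rm off})^2\le Ln^{\rm off}$. Hence
$$\mathbb E_0\sum_{k,i}n_{k,i}^2\le41\,mK\Big(\frac L{qS}\Big)^2.$$

Using $qS\ge\ell/4$, the left side of (6) is at most
$$\frac{164e\,(\varepsilon L)^2mK}{e^Bd\ell}=\frac{164e}{128^2}<\frac1{32}.$$
Lemma A.4 gives regret at least $\varepsilon HK/8=\mathcal R^\star/1024$. ∎

*Proof of Theorem 3.2(c).* Start uniformly from $\lfloor S/3\rfloor$ states with zero reward. Each has two absorbing successors of its own, one reached by the first action and one by all other actions. A uniformly chosen one of the two pays $r_{\max}$ per step, and the other pays zero.

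The first visit to each initial state costs $(H-1)r_{\max}/2$ in expectation. The expected number of first visits is at least $c\min\{K,S\}$. ∎

*Proof of Corollary 3.3.* For the upper bounds, use $\mathcal R(K)\le MK$ and Theorem 3.1 with $\delta=1/(2K)$. In case 1,
$$Hr_{\max}\min\{K,d\}\le Hr_{\max}\sqrt{dK}\le\mathcal R^\star.$$
In case 3, the inequalities $K\ge md$ and $B^2\le e^B$ give $Hr_{\max}d\le\mathcal R^\star$.

For the lower bounds, let $y$ be as in the proof of part (a). If $y\le1$, then $\log(1+y)\ge y/2$. If $y>1$, then
$$B\le\log(mK)+2\log y\le C\log(2mK)\log(1+y).$$
So (a) is at least $c\min\{Hr_{\max}K,\,mKy\}/\log(2mK)$. This proves case 1. Together with (c) it proves case 2 for $H\ge2$, and $H=1$ falls under case 1. Case 3 is part (b). ∎

### A.3 Proof for the Regret Upper Bound with Unknown Transition

Write $p$, $\hat p$ and $n$ for the two transition rows and the count $n_k$ at a pair $(s,a)$. Let $V^*_h$ be the optimal value functions. By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$, for all counts and all $s,a,s',h$,
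$$|\hat p(s')-p(s')|\le C\Big(\sqrt{\frac{p(s')\iota}n}+\frac\iota n\Big),\qquad|(\hat p-p)V^*_{h+1}|\le C\Big(\sqrt{\frac{\operatorname{Var}_p(V^*_{h+1})\iota}n}+\frac{M\iota}n\Big).\tag{7}$$

We work on this event. Sum the first bound over $s'$, using $(\sqrt{\hat p}-\sqrt p)^2\le\min\{|\hat p-p|,(\hat p-p)^2/p\}$ and Cauchy–Schwarz. For every $F$ with $|F|\le2M$, this gives
$$\mathsf h^2(p,\hat p)\le\frac{CS\iota}n,\qquad|(\hat p-p)F|\le C\Big(\sqrt{\frac{S\iota\operatorname{Var}_p(F)}n}+\frac{MS\iota}n\Big).\tag{8}$$

In the next two lemmas we fix $k$ and $\pi$ and omit them from the notation. Let $P$ and $\hat P$ be the trajectory laws under $p$ and $\hat p$. The first lemma is a truncated form of Hellinger subadditivity (Jayram, 2009).

**Lemma A.5 (Change of measure).** We have $\mathsf h^2(P,\hat P)\le C\min\{\mathbb Ez,\hat{\mathbb E}z\}$. Consequently, for any trajectory function $Y\in[0,b]$,
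$$\hat{\mathbb E}Y\le2\mathbb EY+Cb\,\mathbb Ez,\qquad\mathbb EY\le2\hat{\mathbb E}Y+Cb\,\hat{\mathbb E}z.$$

*Proof.* Let $\eta_h$ be the squared Hellinger distance between the two rows at $(s_h,a_h)$. Put $\zeta:=\mathbb E\min\{1,\sum_{h<H}\eta_h\}$. By (8), $\zeta\le C\mathbb Ez$.

Let $Z_h$ be the square root of the likelihood ratio $\hat P/P$ of the prefix ending at $s_h$. Let $\sigma$ be the first $h<H$ with $Z_h>2$ or $\sum_{h'\le h}\eta_{h'}>1$. Set $\sigma=H$ if there is none.

The conditional mean of $Z_{h+1}$ is $Z_h(1-\eta_h/2)$. So the laws of the stopped trajectories have squared Hellinger distance
$$2(1-\mathbb EZ_\sigma)=\mathbb E\sum_{h<\sigma}Z_h\eta_h\le2\zeta.$$

Hence $P(Z_\sigma>2)\le\mathbb E(Z_\sigma-1)^2\le2\zeta$, and $P(\sigma<H)\le3\zeta$. The pointwise inequality $\hat P\le2P+2(\sqrt{\hat P}-\sqrt P)^2$, applied to the stopped laws, gives $\hat P(\sigma<H)\le10\zeta$. Therefore
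$$\mathsf h^2(P,\hat P)\le2\zeta+P(\sigma<H)+\hat P(\sigma<H)\le15\zeta.$$

The argument is symmetric in $P$ and $\hat P$. The same pointwise inequality gives the claims about $Y$. ∎

The next proof uses variance telescoping, as in Azar et al. (2017) and Zhang, Ji and Du (2021).

**Lemma A.6 (Value error).** With $\bar z:=\mathbb Ez$,
$$\big|\hat{\mathbb E}[(\phi^\tau)^\top\theta^*]-V(\pi)\big|\le g(\pi)/8+CM\big(\sqrt{\bar z/S}+\bar z\big).$$

*Proof.* Let $V_h$ and $\tilde V_h$ be the value functions of $\pi$ with reward $\theta^*$, under $p$ and $\hat p$ respectively. Put $G_h:=V^*_h-V_h\in[0,M]$ and $W_h:=\tilde V_h-V_h\in[-M,M]$. Note that $W_H=0$.

Let $e_h:=S\iota/n(s_h,a_h)$. Let $\sigma$ be the first $h<H$ with $\sum_{h'\le h}e_{h'}>1$, or $H$ if there is none. Then $P(\sigma<H)\le\bar z$ and $\mathbb E\sum_{h<\sigma}e_h\le\bar z$.

Along the trajectory, $W_h(s_h)=pW_{h+1}+D_h$, where $D_h:=(\hat p-p)\tilde V_{h+1}$. With $\mathcal E:=\mathbb E\sum_{h<\sigma}|D_h|$, the quantity to be bounded satisfies
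$$|\mathbb EW_1|\le\mathcal E+M\bar z.$$

For a sequence of functions $F_h$, define
$$v(F):=\mathbb E\sum_{h<\sigma}\operatorname{Var}_p(F_{h+1})=\mathbb E[F_\sigma^2-F_1^2]+\mathbb E\sum_{h<\sigma}\big(F_h^2-(pF_{h+1})^2\big).$$
We need three bounds.

- The identity gives $v(W)\le M^2\bar z+2M\mathcal E$.
- For $G$, extend the sum to all $h\le H$ and use $G_h(s_h)\ge pG_{h+1}\ge0$. This gives $v(G)\le2Mg(\pi)$.
- The law of total variance gives $v(V)\le M^2$. Hence $v(V^*)\le2v(V)+2v(G)\le6M^2$.

Write $\tilde V=V^*+(W-G)$. Apply (7) to the first part and (8) to the second. By Cauchy–Schwarz and AM–GM,
$$\mathcal E\le C\Big(M\sqrt{\bar z/S}+\sqrt{M\bar z\,(g(\pi)+\mathcal E+M\bar z)}+M\bar z\Big)\le\frac{g(\pi)+\mathcal E}9+CM\big(\sqrt{\bar z/S}+\bar z\big).$$
Rearranging proves the lemma. ∎

*Proof of Theorem 3.4.* For a universal constant $C_0$, define
$$u_k(\pi):=C_0\Big(\mathbb E_\pi[b_k]+M\sqrt{\mathbb E_\pi[z_k]/S}+M\,\mathbb E_\pi[z_k]\Big).$$
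This is nonincreasing in $k$ within a phase. We check the conditions of Lemma A.3.

By Lemma A.1, $\hat V_j(\pi)$ is within $\hat{\mathbb E}_{{\rm end},\pi}[b_{\rm end}]$ of $\hat{\mathbb E}_{{\rm end},\pi}[(\phi^\tau)^\top\theta^*]$. Lemmas A.5 and A.6 then give condition 3, for large enough $C_0$.

For large enough $C_1$ in (3), Lemma A.5 gives $u_k\le\hat u_k\le Cu_k$. This yields condition 1.

For condition 2, use $\min\{1,2y\}\le3\log(1+y)$ to get
$$\sum_kz_k(\tau^k)\le3S\iota\sum_{s,a}\sum_k\log\frac{1+c_{k+1}(s,a)}{1+c_k(s,a)}\le3Sd\iota^2.$$
By Lemma C.2, $\sum_k\mathbb E_{\pi^k}[z_k]\le CSd\iota^2$ in each phase. Together with (5) and Cauchy–Schwarz, this gives condition 2 with
$$\Gamma=C\iota^2\big(\mathcal R^\star+Be^Bd\ell+M\sqrt{dK}+MSd\big).$$

The total failure probability is at most $\delta/2+3\delta/8$. Conclude as in the proof of Theorem 3.1. ∎

## B Proofs for Section 4

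We repeatedly use the following consequence of Jensen's inequality. For a centered Gaussian vector, the mean of a convex function is nondecreasing in the covariance. The small-leverage hypothesis in the next lemma is of the kind used by Jun et al. (2021).

**Lemma B.1 (MLE on a flat design).** Fix a flat design $\mathcal C=(x_t)$ with at most $mK$ elements and independent labels. Fix a seminorm $\|\cdot\|$. With probability at least $1-3e^{-\iota}$, the regularized MLE satisfies
$$\|\hat\theta-\theta^*\|\le C\sqrt\iota\;\mathbb E\|\zeta\|,\qquad\zeta\sim\mathcal N(0,\Sigma(\mathcal C)^{-1}).$$

*Proof.* Put $\mu'_t:=\mu'(x_t^\top\theta^*)\ge1/\alpha$ and $\varepsilon_t:=y_t-\mu(x_t^\top\theta^*)$. Define
$$\Lambda:=\lambda I+\sum_t\mu'_tx_tx_t^\top\succeq\Sigma(\mathcal C),\qquad Z:=\Lambda^{-1}\sum_t\varepsilon_tx_t.$$
Let $\omega$ be the mean seminorm of an $\mathcal N(0,\Lambda^{-1})$ vector, so that $\omega\le\mathbb E\|\zeta\|$. Since $vv^\top\preceq\|v\|_\Lambda^2\Lambda^{-1}$,
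$$\|v\|\le\sqrt{\pi/2}\;\omega\,\|v\|_\Lambda\quad\text{for all }v.\tag{9}$$

*The linear term.* Let $\tilde x_t:=\Lambda^{-1/2}x_t$ and $Y:=\sum_t\varepsilon_t^2\tilde x_t\tilde x_t^\top$. Then $\mathbb EY\preceq I$, and
$$\mathbb E\|Y-\mathbb EY\|_F^2\le\kappa^2\sum_t\mu'_t\|\tilde x_t\|_2^2\le\kappa^2d\le1.$$
So $\mathbb E\|Y\|_{\rm op}\le2$. Symmetrization with independent standard Gaussians $g_t$ gives
$$\mathbb E\|Z\|\le\sqrt{2\pi}\;\mathbb E\Big\|\Lambda^{-1}\sum_tg_t\varepsilon_tx_t\Big\|\le\sqrt{2\pi}\;\omega\,\mathbb E\|Y\|_{\rm op}^{1/2}\le C\omega.$$

By (9), the summands of $Z$ have seminorm at most $C\omega\kappa$. Since $\operatorname{Cov}(Z)\preceq\Lambda^{-1}$, (9) also bounds the parameter $\sigma$ of Lemma C.3 by $C\omega$. That lemma gives $\|Z\|\le C\sqrt\iota\,\omega$ with probability at least $1-e^{-\iota}$.

Apply this bound also to the seminorms $\|\cdot\|_\Lambda$ and $\|v\|_{\mathcal C}:=\max_t|x_t^\top v|$. Their values of $\omega$ are at most $\sqrt d$ and $\kappa\sqrt{2\iota}$. Hence $\|Z\|_\Lambda\le C\sqrt{d\iota}$ and $\|Z\|_{\mathcal C}\le C\kappa\iota$.

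*The remainder.* Let $v=Z+u$ with $\|u\|_\Lambda=2$. For small enough $c_2$, we have $\|v\|_{\mathcal C}\le C\kappa\iota\le1$. The gradient of the objective at $\theta^*+v$ is
$$\Lambda u+\lambda\theta^*+\sum_t\rho_tx_t,$$
where the Taylor remainders satisfy $|\rho_t|\le\mu'_t(x_t^\top v)^2$, because $|\mu''|\le\mu'$.

Since $\lambda\|\theta^*\|_2^2\le1$, the inner product of this gradient with $u$ is at least
$$4-2-2\|v\|_{\mathcal C}\|v\|_\Lambda\ge2-C\kappa\sqrt d\,\iota^{3/2}>0.$$
By convexity, the minimizer satisfies $\|\hat\theta-\theta^*-Z\|_\Lambda\le2$. Inequality (9) completes the proof. ∎

Define $\tilde b_k(\tau):=\sum_{i=1}^m\min\{\sqrt\ell\,\|\phi^{\tau_i}\|_{\Sigma_k^{-1}},\ B\sqrt d\}$.

**Lemma B.2 (Potential of the core).** In every phase,
$$\sum_k\tilde b_k(\tau^k)\le C\iota^4\big(\mathcal R^\star+Be^Bd^{5/2}+Md^{3/2}\big).$$

*Proof.* Every design $\mathcal C$ with at most $mK$ elements satisfies
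$$0\le\log\det(\Sigma(\mathcal C)/\lambda)\le d\log(1+mKB^2/\alpha)\le d\iota.$$

Call a feature $x$ of episode $k$ *new* if $\|x\|_{\Sigma_k^{-1}}>\kappa$. Let $n_0:=\lfloor\alpha/\kappa^2\rfloor$. Form a list $\mathcal F$ by taking $n_0$ new features from each episode, or all of them if there are fewer.

We claim that every nonempty sublist $\mathcal F'$ has an element with $\|x\|^2_{\Sigma(\mathcal F')^{-1}}>\kappa^2/2$. Suppose not. Let $k$ be the latest episode represented in $\mathcal F'$, and remove its elements to obtain $\mathcal F''$. Then
$$\Sigma(\mathcal F'')\succeq\Big(1-\frac{n_0\kappa^2}{2\alpha}\Big)\Sigma(\mathcal F')\succeq\tfrac12\Sigma(\mathcal F').$$
So $\|x\|_{\Sigma(\mathcal F'')^{-1}}\le\kappa$ for all $x\in\mathcal F'$. In particular $\mathcal F''$ is flat, and it lies in the core of $\mathcal D_k$. The removed elements are then not new, which is a contradiction.

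Deleting an element given by the claim multiplies the determinant by at most $1-\kappa^2/(2\alpha)$. Repeating this gives $|\mathcal F|\le2\alpha d\iota/\kappa^2$. So at most $4d\iota$ episodes have more than $n_0$ new features. The total number of new features is therefore at most $Ce^Bd^2\iota^4+4md\iota$.

The other features of episode $k$ all join the core. Let $a_k$ be the sum of $\alpha^{-1}\|x\|^2_{\Sigma_k^{-1}}$ over them. The log-determinant grows by at least $\log(1+a_k)$, so $\sum_k\min\{1,a_k\}\le2d\iota$.

Use the cap $B\sqrt d$ for the new features, and for the at most $2d\iota$ episodes with $a_k>1$. By Cauchy–Schwarz, the remaining features contribute at most $\sqrt{2\alpha d\iota\,\ell mK}$. ∎

*Proof of Theorem 4.1.* Let $\mathbb E_k$ denote expectation given the history before $\xi_k$ is drawn.

*Step 1: the cost of the noise.* Define
$$\chi:=\max\Big\{\max_{x\in\mathcal X}\frac{|x^\top\xi_k|}{\beta\sqrt\ell\,\|x\|_{\Sigma_k^{-1}}},\ \frac{\|\xi_k\|_\infty}{\beta r_{\max}\sqrt d}\Big\}.$$
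Then $|(\phi^\tau)^\top\xi_k|\le\beta\chi\,\tilde b_k(\tau)$ for every $\tau$. By (1), $\Pr(\chi>t)\le4e^{\iota-t^2/2}$ for $t\ge2\sqrt\iota$, so $\mathbb E_k(\chi-2\sqrt\iota)_+\le1/K$. Hence
$$\mathbb E_k[(\phi^{\pi^k})^\top\xi_k]=\mathbb E_k[(\phi^{\tau^k})^\top\xi_k]\le2\beta\sqrt\iota\;\mathbb E_k\tilde b_k(\tau^k)+\beta M\sqrt d/K.$$

By Lemmas B.2 and C.2, in each phase, with probability at least $1-e^{-\iota}$,
$$\sum_k\mathbb E_k[(\phi^{\pi^k})^\top\xi_k]\le\Gamma:=C\iota^5\big(\mathcal R^\star+Be^Bd^{5/2}+Md^{3/2}\big).$$

*Step 2: one phase.* Put $\epsilon_j:=\Gamma/2^j$. Let $\hat\pi$ be optimal for $\hat\theta_{j-1}$, and define
$$\hat g(\pi):=(\phi^{\hat\pi}-\phi^\pi)^\top\hat\theta_{j-1}\ge0,\qquad F(v):=\max_\pi\big\{(\phi^\pi-\phi^{\hat\pi})^\top v-\hat g(\pi)\big\}\ge0.$$
The policy $\pi^k$ attains $F(\xi_k)$. Therefore
$$\sum_k\big(\mathbb E_kF(\xi_k)+\mathbb E_k\hat g(\pi^k)\big)=\sum_k\mathbb E_k[(\phi^{\pi^k})^\top\xi_k]\le\Gamma.\tag{10}$$

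The function $F$ is convex and $\Sigma_k$ is nondecreasing. After a complete phase, a fresh $\xi\sim\mathcal N(0,\beta^2\Sigma_{\rm end}^{-1})$ thus satisfies $\mathbb EF(\xi)\le\epsilon_j$. Consider the seminorm
$$\|v\|:=\max_\pi\frac{|(\phi^\pi-\phi^{\hat\pi})^\top v|}{\hat g(\pi)+\epsilon_j}\le1+\frac{F(v)+F(-v)}{\epsilon_j}.$$
It satisfies $\mathbb E\|\xi\|\le3$.

Neither this seminorm nor the core depends on the labels of phase $j$. For large enough $C_2$, Lemma B.1 gives $\|\hat\theta_j-\theta^*\|\le3C\sqrt\iota/\beta\le1/8$. Hence, for all $\pi$,
$$|(\phi^\pi-\phi^{\pi^*})^\top(\hat\theta_j-\theta^*)|\le\tfrac18\big(\hat g(\pi)+\hat g(\pi^*)+2\epsilon_j\big).\tag{11}$$

*Step 3: induction.* We claim that the left side of (11) is at most $g(\pi)/2+\epsilon_j$. This holds for $j=0$, because $\Gamma\ge M$.

Suppose it holds for $j-1$. Since $\epsilon_{j-1}=2\epsilon_j$, we get $\hat g(\pi^*)\le2\epsilon_j$ and
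$$g/2-2\epsilon_j\le\hat g\le3g/2+4\epsilon_j.$$
Substituting these bounds into (11) proves the claim for $j$.

The lower bound on $\hat g$ and (10) give $\sum_k\mathbb E_kg(\pi^k)\le6\Gamma$ in each phase, including an incomplete last one. By Lemma C.2, the regret of the phase is at most $12\Gamma+M\iota$. The total failure probability is at most $5\delta/8$.

Summing over phases proves the first bound. The second follows from $\mathcal R(K)\le2BmK$, $\ell\le d$, and Lemma C.4 with $D=d^{5/2}$. ∎

## C Technical Tools

**Lemma C.1 (Negative association; Joag-Dev and Proschan, 1983).** Assign finitely many items independently to groups $G_1,\dots,G_J$. If $F_1,\dots,F_J$ are nonnegative set functions that are nonincreasing under inclusion, then $\mathbb E\prod_jF_j(G_j)\le\prod_j\mathbb EF_j(G_j)$.

**Lemma C.2.** Let $Y_1,\dots,Y_n\in[0,b]$ be adapted, with conditional means $\bar Y_k$. Each of the following holds with probability at least $1-e^{-\iota}$:
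$$\sum_k\bar Y_k\le2\sum_kY_k+2b\iota,\qquad\sum_kY_k\le2\sum_k\bar Y_k+b\iota.$$

*Proof.* On $[0,1]$ we have $e^{-y}\le1-y/2$ and $e^y\le1+2y$. So $\exp(\sum_k(\bar Y_k/2-Y_k)/b)$ and $\exp(\sum_k(Y_k-2\bar Y_k)/b)$ are supermartingales. Apply Markov's inequality. ∎

**Lemma C.3 (Talagrand's inequality; Massart, 2000).** Let $Z$ be a sum of independent centered vectors in $\mathbb R^d$, each of seminorm at most $b$. Let $\sigma^2$ be the supremum of $\operatorname{Var}(f(Z))$ over linear functionals $f$ with $|f|\le\|\cdot\|$. Then, with probability at least $1-e^{-t}$,
$$\|Z\|\le C\big(\mathbb E\|Z\|+\sigma\sqrt t+bt\big).$$

**Lemma C.4.** For $n,D\ge1$, we have $B\min\{n,e^BD\}\le(2+\log n)\sqrt{e^BDn}$.

*Proof.* Write $B=\log n+\log(e^B/n)\le\log n+2\sqrt{e^B/n}$. Bound the minimum by $\sqrt{e^BDn}$ in the first term and by $n$ in the second. ∎
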